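# Peak Demand and Robust Capacity Expansion When Drivers Choose Their Routes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ordóñez and Zhao showed that when traffic is routed centrally and each origin–destination demand lies in an interval, a robust capacity expansion need only consider the scenario in which all demands are at their peak. We determine how far this result extends when traffic is in user equilibrium and travel times are polynomials of degree at most $p$ with non-negative coefficients. We find the exact worst case factor $\rho_p$ by which lowering demands can raise the total travel time. It is also the exact worst case loss of an investment that is optimal for the peak. For affine travel times $\rho_1=\sec^2(\pi/14)=1.052\ldots$, whereas the price of anarchy gives only $4/3$. As $p$ grows, $\rho_p$ is asymptotically half the price of anarchy. We then prove that the peak scenario is an optimal estimate: for every fixed $p\ge1$, it is NP-hard to approximate the worst case total travel time within any constant below $\rho_p$, even on acyclic networks with known travel time functions and no investment. Both results extend, with matching constants, to intervals of any prescribed rational relative width.

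## 1 Introduction

Road projects are commonly evaluated by assigning a high forecast of demand to the expanded network. The practice assumes that a network which performs well under the heaviest forecast will perform at least as well under lighter ones. When this is true, one traffic assignment certifies a project against a whole range of forecasts. It is therefore important to know how wrong the assumption can be, and whether more computation can correct it.

Ordóñez and Zhao (2004, Theorem 4) justify the practice for a system that routes traffic to minimize total travel time. If each commodity has one source, one sink and an interval of possible demands, there is no "more for less paradox", and the worst demand is the largest one. This makes their robust problem tractable, in contrast with other flow problems under uncertain demand (Atamtürk and Zhang 2007, Hoppmann-Baum 2021). Their proof removes flow from an optimal routing, so it also covers the non-linear travel times that they mention as an extension. It does not cover drivers who choose their own routes. Indeed, Fisk (1979) gave a 3-node network in which more demand reduces the total travel time at equilibrium.

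The dependence of equilibria on demand has been studied extensively. Dafermos and Nagurney (1984) analyze when such paradoxes occur, Englert et al. (2010) and Takalloo and Kwon (2020) bound the effect of scaling demand by a common factor, and Cominetti et al. (2024) give conditions for monotone equilibrium loads. Beck et al. (2026) formulate optimization models that search an uncertainty set for the demand causing the worst congestion. The best general bound we know on the size of Fisk's paradox comes from the price of anarchy. The optimal routing cost is monotone in demand, and for polynomials of degree $p$ the equilibrium cost exceeds it by a factor of at most

$$\mathrm{PoA}_p=\left(1-p(p+1)^{-(p+1)/p}\right)^{-1}\sim p/\ln p$$

(Roughgarden and Tardos 2002, Roughgarden 2003). Hence the peak scenario underestimates the worst case by at most $\mathrm{PoA}_p$. Hardness of approximation is known for designing a network under fixed demand (Roughgarden 2006, Bhaskar et al. 2014, Gairing et al. 2017). Those results concern the choice of the network, and we know of no approximation threshold for the worst demand on a given network.

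In this paper we find the exact size of the paradox for polynomial travel times, and show that Fisk's 3-node topology is already the worst one. We also show that the same constant is the threshold for approximating the worst case cost when the travel time functions are known. Thus, unless P = NP, no polynomial method has a better constant guarantee than evaluating the single scenario of Ordóñez and Zhao.

The rest of this section recalls the facts on equilibria that we use. Section 2 states the robust problem and the example that defines our constant. Section 3 proves that the example is extremal and evaluates the constant. Section 4 contains the hardness result, and Section 5 concludes.

### 1.1 User equilibrium

Consider a directed network in which arc $e$ has a continuous, non-negative and non-decreasing travel time $\ell_e(x_e)$, where $x_e$ is its total flow. Commodity $k$ sends $\delta^k\ge0$ units from its source to its sink, which we assume is reachable. A routing is an *equilibrium* if every commodity uses only shortest paths for the lengths $\ell(x)=(\ell_e(x_e))_e$.

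Equilibria exist, and all equilibria for a given $\delta$ have the same arc travel times (Beckmann et al. 1956). They therefore have the same total travel time $\Gamma(\delta)=\ell(x)^tx$. We will also use an immediate property of shortest paths: if two routings serve the same demands, and the first uses only shortest paths for some fixed arc lengths, then it costs no more than the second under those lengths.

## 2 The Robust Capacity Expansion Problem with Equilibrium Flows

Fix an integer $p\ge1$. Arc $e$ has capacity $u_e>0$, which can be expanded by $y_e\ge0$ subject to the budget $d^ty\le I$. We write $d_e=\infty$ for an arc that cannot be expanded. As is usual in equilibrium models, capacity acts through the travel time rather than as a hard bound:

$$\ell_e(x_e)=\sum_{j=0}^p c_{ej}\left(\frac{x_e}{u_e+y_e}\right)^j,\qquad c_{ej}\ge0 .$$

We denote the equilibrium cost by $\Gamma(\delta,c,y)$, and omit $c$ and $y$ when they are fixed.

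### 2.1 Uncertainty sets

The coefficients $c$ belong to an arbitrary non-empty bounded set $\mathcal U_c$ of non-negative vectors. The demands belong to a box $\mathcal U_b=\{\delta\mid\delta_l\le\delta\le\delta_u\}$ with $\delta_u>0$. The worst case cost and the peak cost of an investment $y$ are

$$\phi(y)=\sup_{c\in\mathcal U_c,\ \delta\in\mathcal U_b}\Gamma(\delta,c,y),\qquad \psi(y)=\sup_{c\in\mathcal U_c}\Gamma(\delta_u,c,y).$$

The robust problem is $z_R=\inf\{\phi(y)\mid d^ty\le I,\ y\ge0\}$. Under central routing the analogues of $\phi$ and $\psi$ coincide. We measure the width of the box by a parameter $\theta\in[0,1)$.

**Assumption 1** *The demand intervals satisfy $\delta_l\ge\theta\,\delta_u$.*

For $\theta=0$ this only says that demands are non-negative. If demands can move up or down by a fraction $\mu$ of their nominal values, then $\theta=(1-\mu)/(1+\mu)$.

### 2.2 A 3-node network

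The following example uses the topology of Fisk (1979).

**Example 1:** Choose $\theta<s<1<t$ and let

$$A=\frac1{s-\theta},\qquad B=\frac1{t-1},\qquad a=\frac{A}{1-s^p},\qquad b=\frac{B}{t^p-1}.$$

The network has three arcs, with travel times

$$\ell_{12}(x)=\frac{(x/A)^p}{1-s^p},\qquad \ell_{23}(x)=\frac{(x/B)^p}{t^p-1},\qquad \ell_{13}(x)=L:=\frac1{1-s^p}+\frac1{t^p-1}.$$

One unit of through traffic goes from 1 to 3, and $B$ units go from 2 to 3. The demand from 1 to 2 lies in $[\theta A,A]$.

At the peak, put the through traffic on arc $(1,3)$. The path 1–2–3 then has length $L$, so this is an equilibrium. Its cost is

$$\Gamma_{\rm peak}=a+b+L=a(1+s-\theta)+bt .$$

At the lowest demand, put the through traffic on the path 1–2–3. Its arcs carry $sA$ and $tB$, and its length is $s^p/(1-s^p)+t^p/(t^p-1)=L$. This is also an equilibrium, with cost

$$\Gamma_{\rm low}=as^{p+1}+bt^{p+1}.$$

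Define

$$R(s,t)=\frac{as^{p+1}+bt^{p+1}}{a(1+s-\theta)+bt},\qquad \rho_p(\theta)=\sup_{\theta<s<1<t}R(s,t). \tag{1}$$

The constant $\rho_p$ of the abstract is $\rho_p(0)$. From now on $\rho$ stands for $\rho_p(\theta)$. Note that $a$ does not depend on $t$, and $b$ does not depend on $s$.

**Lemma 1** *Let $\nu=(1-\theta)/(2-\theta)$.*

*(a) $R(s,t)\le1+\min\{t^p-1,\ \nu t/(t-1)\}$, and $1<\rho<\infty$.*

*(b) If $R(s,t)>1$, then $s-\theta>t-1$.*

*(c) A number $r$ satisfies $r\ge\rho$ if and only if*

$$\sup_{t>1}\ \frac{t^{p+1}-rt}{(t-1)(t^p-1)}\ \le\ \inf_{\theta<s<1}\ \frac{r(1+s-\theta)-s^{p+1}}{(s-\theta)(1-s^p)} . \tag{2}$$

Proof: We have

$$\Gamma_{\rm low}-\Gamma_{\rm peak}=\frac t{t-1}-a(1+s-\theta-s^{p+1}).$$

The subtracted term is at least $a(1-s^p)+a(s-\theta)\ge 1/(s-\theta)+1$, which proves (b).

For fixed $s$ the difference is positive when $t$ is close to 1, so $\rho>1$. The difference is always at most $t/(t-1)$, while $\Gamma_{\rm peak}\ge bt$ and $\Gamma_{\rm peak}\ge a(1+s-\theta)\ge1/\nu$. This gives the bound in (a). Using its first term for $t\le2$ and its second for $t>2$ shows that $\rho$ is finite.

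Finally, $R(s,t)\le r$ rearranges to $b(t^{p+1}-rt)\le a(r(1+s-\theta)-s^{p+1})$, which proves (c). ■

## 3 Planning for Peak Demand

### 3.1 The exact bound

We compare two equilibria through an inequality on each arc, in the manner of the price of anarchy proof of Correa et al. (2004). Cheng and Jiang (2026) use a related multiplier argument for approximate equilibria at a fixed demand. Here we need the equilibrium conditions at both demands, and Lemma 1(c) supplies the weights with which to combine them.

**Lemma 2** *There is a number $\kappa\ge\rho$ with the following property. For every polynomial $\ell$ of degree at most $p$ with non-negative coefficients, all $x,z\ge0$, and all $w\in[\theta z,z]$,*

$$x\ell(x)\le\rho\,\ell(z)(z+x-w)+\kappa\,(\ell(x)-\ell(z))(x-w). \tag{3}$$

Proof: Let $\kappa$ be the right hand side of (2) for $r=\rho$. Since $\rho\ge1\ge s^{p+1}$, the numerator there is at least $\rho(s-\theta)$. Hence $\kappa\ge\rho$.

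If $z=0$ then $w=0$, and (3) follows from $\rho,\kappa\ge1$. Otherwise, by linearity in $\ell$ and homogeneity, we may take $\ell(x)=x^j$ with $0\le j\le p$, and $z=1$. We must show

$$x\lambda\le\rho(1+x-w)+\kappa(\lambda-1)(x-w) \tag{4}$$

for $\lambda=x^j$ and $w\in[\theta,1]$.

The number $x^j$ lies between $1$ and $x^p$. Inequality (4) is affine in $\lambda$, and it holds at $\lambda=1$ because $w\le1$. So it suffices to take $\lambda=x^p$. It is also affine in $w$, so it suffices to take $w\in\{\theta,1\}$. Four cases remain.

- If $x\le w$, the last term of (4) is non-negative and $x^{p+1}\le x\le\rho(1+x-w)$.
- If $w=1$ and $x>1$, then (4) follows from (2) with $t=x$.
- If $w=\theta$ and $\theta<x<1$, then (4) follows from the definition of $\kappa$ with $s=x$.
- If $w=\theta$ and $x\ge1$, the right hand side of (4) is at least its value at $w=1$, where the inequality has been proved. ■

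**Theorem 1** *Under Assumption 1, $\Gamma(\delta,c,y)\le\rho_p(\theta)\,\Gamma(\delta_u,c,y)$ for every network, every $\delta\in\mathcal U_b$, and all $c,y\ge0$. Consequently*

$$\psi(y)\le\phi(y)\le\rho_p(\theta)\,\psi(y).$$

*No smaller constant is valid, even on three nodes with known travel time functions.*

Proof: Let $x$ and $z$ be the arc flows of equilibria for $\delta$ and $\delta_u$. In the equilibrium for $\delta_u$, multiply the path flows of each commodity $k$ by $\delta^k/\delta_u^k$, and let $w$ be the resulting arc flow. Then $w$ serves the demands $\delta$, and $\theta z\le w\le z$.

The routing $x$ uses only shortest paths for $\ell(x)$, and $w$ uses only shortest paths for $\ell(z)$. Therefore

$$\ell(x)^t(x-w)\le0\le\ell(z)^t(x-w).$$

Summing (3) over the arcs gives

$$\ell(x)^tx\le\rho\,\ell(z)^tz+\kappa\,\ell(x)^t(x-w)-(\kappa-\rho)\,\ell(z)^t(x-w)\le\rho\,\ell(z)^tz .$$

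Example 1 shows that the constant cannot be reduced. ■

The same constant governs the investment decision.

**Corollary 1** *Under Assumption 1, if $y_P$ minimizes $\psi$ over the feasible investments, then $\phi(y_P)\le\rho_p(\theta)\,z_R$. No smaller constant is valid, even on four nodes with known coefficients $c$ and one expandable arc.*

Proof: For every feasible $y$ we have $\phi(y_P)\le\rho\psi(y_P)\le\rho\psi(y)\le\rho\phi(y)$.

For tightness, add a node 0 to Example 1. Move the source of the through traffic and the tail of the constant arc from node 1 to node 0. Add a commodity with demand $\eta>0$ from 0 to 1, and an arc $(0,1)$ with travel time $x/(\eta/L+y)$. Only this arc can be expanded, with $0\le y\le I$.

At the peak, keeping the through traffic on the constant arc is an equilibrium for every $y$. Thus $\psi(y)=\Gamma_{\rm peak}+\eta^2/(\eta/L+y)$, whose unique minimizer is $y_P=I$.

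If $y=0$, arc $(0,1)$ has travel time at least $L$, so the same routing is an equilibrium for every demand. Hence $z_R\le\Gamma_{\rm peak}+\eta L$.

Now take $y=I$ large and the lowest demand. The through flow $F$ on the path 0–1–2–3 solves

$$\frac{\eta+F}{\eta/L+I}+\ell_{12}(\theta A+F)+\ell_{23}(B+F)=L .$$

The sum of the last two terms on the left is strictly increasing in $F$ and equals $L$ at $F=1$. As $I\to\infty$, therefore, $F\to1$ and the equilibrium cost tends to $\Gamma_{\rm low}$. Letting $\eta\to0$ and taking the supremum over $s,t$ completes the proof. ■

### 3.2 Affine travel times

**Proposition 1** *The number $\rho_1(\theta)$ is the unique $r\in(1,2)$ such that*

$$(1-\theta)(2-r)=2\sqrt{r-1}\left(\sqrt{r-\theta^2}+\sqrt{(2-\theta)r-1}\right). \tag{5}$$

*In particular, $\rho_1(0)=\sec^2(\pi/14)=1.05209\ldots$*

Proof: Let $p=1$ and $1<r<2$. With $B=1/(t-1)$, the expression on the left of (2) is $1+(2-r)B-(r-1)B^2$. Its maximum over $B>0$ is $1+(2-r)^2/(4(r-1))$. The expression on the right of (2) is

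$$1+\frac1{1-\theta}\left(\frac{r-\theta^2}{s-\theta}+\frac{(2-\theta)r-1}{1-s}\right).$$

By the Cauchy–Schwarz inequality its minimum is

$$1+\frac{\left(\sqrt{r-\theta^2}+\sqrt{(2-\theta)r-1}\right)^2}{(1-\theta)^2}.$$

So $r\ge\rho$ exactly when the left side of (5) is at most the right side. The left side decreases to 0 at $r=2$, and the right side increases from 0 at $r=1$. This proves the first claim.

For $\theta=0$, squaring (5) gives $r(12-11r)=8(r-1)\sqrt{r(2r-1)}$, so $r<12/11$. Squaring again gives

$$7r^3-56r^2+112r-64=0 .$$

Since $\sin7\vartheta/\sin\vartheta=7-56\sin^2\vartheta+112\sin^4\vartheta-64\sin^6\vartheta$, the roots of this cubic are $1/\sin^2(j\pi/7)$ for $j=1,2,3$. Only $j=3$ gives a root below $12/11$, and $\sin(3\pi/7)=\cos(\pi/14)$. ■

For instance, demands that vary by 20% up or down have $\theta=2/3$. Equation (5) gives $\rho_1(2/3)<1.015$, so with affine travel times the worst case exceeds the peak cost by less than 1.5% on every network.

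### 3.3 Higher degrees

**Proposition 2** *For fixed $\theta\in[0,1)$, as $p\to\infty$,*

$$\rho_p(\theta)\sim\frac{1-\theta}{2-\theta}\cdot\frac p{\ln p}.$$

*In particular, $\rho_p(0)/\mathrm{PoA}_p\to1/2$.*

Proof: For the upper bound we use Lemma 1(a). If $t^p\le p/\ln^2p$, then $R\le p/\ln^2p$. Otherwise $t-1\ge\ln t\ge(\ln p-2\ln\ln p)/p$, and so $R\le2+\nu p/(\ln p-2\ln\ln p)$.

For the lower bound, fix $s$ and take $t=p^{1/p}$. Then $\Gamma_{\rm low}\ge1/(t-1)\sim p/\ln p$. Also $bt\to0$, so $\Gamma_{\rm peak}\to(1+s-\theta)/(s-\theta)$. This limit tends to $1/\nu$ as $s\to1$. ■

The table compares the two bounds for small degrees, including the degree 4 of the Bureau of Public Roads function. The values of $\rho_p(0)$ for $p\ge2$ are rounded numerical evaluations of (1), and no proof uses them.

| $p$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\mathrm{PoA}_p$ | 1.33 | 1.63 | 1.90 | 2.15 |
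| $\rho_p(0)$ | 1.05 | 1.15 | 1.25 | 1.37 |

## 4 Difficulty of Improving on the Peak Scenario

When $c$ is known, $\psi(y)$ is the cost of a single convex traffic assignment, and it estimates $\phi(y)$ within $\rho$. One might hope to do better by examining more scenarios, or by some other efficient method. The next theorem excludes this unless P = NP.

**Theorem 2** *Fix an integer $p\ge1$, a rational $\theta\in[0,1)$, and $0<\varepsilon<(\rho_p(\theta)-1)/2$. For instances satisfying Assumption 1, it is NP-hard to distinguish between*

$$\phi(0)\ge(\rho_p(\theta)-\varepsilon)\,\psi(0)\qquad\text{and}\qquad\phi(0)\le(1+\varepsilon)\,\psi(0).$$

*This holds when $I=0$, the network is acyclic, $\psi(0)>0$ is given, and every travel time is a known constant or a known multiple of $x^p$. Hence approximating $\phi(0)$, or $z_R$, within any constant smaller than $\rho_p(\theta)$ is NP-hard.*

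In Example 1 it is obvious which demand should be lowered. We construct instances in which all congestible arcs look alike at the peak, and a solution of an NP-hard problem tells which of them play the role of arc $(1,2)$. If there is no solution, the paradox must almost disappear for every demand in the box. We first work with prescribed routes, and then realize them in a network where drivers may take any path.

### 4.1 Route systems

A *route system* consists of a finite set $E$ of links, a finite set $T$ of driver types, a non-empty list of routes for each type, and an integer $h$ written in unary. A *route* is a probability distribution $P$ on $E$ whose values are multiples of $1/h$. It represents a sequence of $h$ links in which $e$ appears $hP(e)$ times. Routes in different lists are regarded as distinct.

For a function $\lambda$ on $E$, let $\langle\lambda\rangle$ be its average over $E$, and let $\lambda(P)=\sum_eP(e)\lambda(e)$.

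**Lemma 3** *Fix rationals $0<\sigma<f<1$ and a number $\eta>0$. It is NP-hard to distinguish route systems with property (Y) from those with property (N).*

*(Y) There is $S\subseteq E$ with $|S|=\sigma|E|$ such that $P(S)\le f$ for every route. Moreover, each type $\tau$ has a route $P_\tau$ with $P_\tau(S)=f$, and $\frac{|E|}{|T|}\sum_\tau P_\tau(e)$ equals $f/\sigma$ for $e\in S$ and $(1-f)/(1-\sigma)$ for $e\notin S$.*

*(N) For every $\lambda:E\to[0,1]$, at most $\eta|T|$ types have a route $P$ with $\lambda(P)\le\langle\lambda\rangle-\eta$.*

Proof: We reduce from Label Cover. An instance is a bipartite graph on $U\cup V$, regular on each side, with a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ for each edge. A labeling $\Lambda$ satisfies edge $uv$ if $\pi_{uv}(\Lambda(u))=\Lambda(v)$. For every $\zeta>0$ there are finite alphabets $\Sigma_U,\Sigma_V$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from those where every labeling satisfies at most a fraction $\zeta$ of them (Arora et al. 1998, Raz 1998; see Feige 1998 for regularity).

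We encode labels by coordinates of a product space, as in the long code of Bellare et al. (1998) and the coverage reduction of Feige (1998). Choose a positive integer $q$ such that $\sigma q$ is an integer, and set $\zeta=\eta^2/(4q)$ and $m=\lceil4/\eta^3\rceil$. Define $\chi$ on $\{1,\dots,q\}$ by

$$\chi(i)=\begin{cases}f/\sigma&\text{if }i\le\sigma q,\\ (1-f)/(1-\sigma)&\text{otherwise.}\end{cases}$$

The average of $\chi$ is 1, and $0\le\chi\le q$.

The links are the pairs $(v,\omega)$ with $v\in V$ and $\omega\in\{1,\dots,q\}^{\Sigma_V}$. For $u\in U$ and $\alpha\in\Sigma_U$, define a distribution on the links by

$$P_{u,\alpha}(v,\omega)=\frac{\chi(\omega_{\pi_{uv}(\alpha)})}{\deg(u)\,q^{|\Sigma_V|}}$$

if $v$ is adjacent to $u$, and 0 otherwise. The set of types is $T=U^m$. Type $(u_1,\dots,u_m)$ has the route $\frac1m\sum_jP_{u_j,\alpha_j}$ for each $(\alpha_1,\dots,\alpha_m)\in\Sigma_U^m$. The numbers $q,m$ and the alphabets are constants, so the system has polynomial size and a polynomially bounded common denominator $h$.

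Suppose that $\Lambda$ satisfies all edges. Let $S=\{(v,\omega)\mid\omega_{\Lambda(v)}\le\sigma q\}$. Under $P_{u,\alpha}$, the probability of $S$ given $v$ is $f$ if $\pi_{uv}(\alpha)=\Lambda(v)$, and $\sigma$ otherwise. Thus every route has $P(S)\le f$, with equality for the route $P_\tau$ given by $\alpha_j=\Lambda(u_j)$. By regularity, the average of these routes gives $(v,\omega)$ the mass $\chi(\omega_{\Lambda(v)})/|E|$. This proves (Y).

Suppose instead that no labeling satisfies more than a fraction $\zeta$ of the edges. Fix $\lambda:E\to[0,1]$. For uniformly random $\omega$, and for $l\in\Sigma_V$, let

$$\mu_v=\mathbb E_\omega\,\lambda(v,\omega),\qquad D_v(l)=\mathbb E_\omega\left[\lambda(v,\omega)(\chi(\omega_l)-1)\right].$$

Then $\lambda(P_{u,\alpha})$ is the average of $\mu_v+D_v(\pi_{uv}(\alpha))$ over the neighbors $v$ of $u$. The functions $\chi(\omega_l)-1$ are pairwise orthogonal, and each has squared norm at most $\mathbb E\chi^2\le q$. Bessel's inequality gives $\sum_lD_v(l)^2\le q$.

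Let $\Lambda(u)$ be a label $\alpha$ that minimizes $\lambda(P_{u,\alpha})$. Label each $v$ at random, choosing $l$ with probability at least $D_v(l)^2/q$. The expected fraction of satisfied edges is at most $\zeta$. So, for a uniformly random edge $uv$,

$$\mathbb E_{uv}\left[D_v(\pi_{uv}(\Lambda(u)))^2\right]\le q\zeta=\eta^2/4 .$$

By the Cauchy–Schwarz inequality and regularity,

$$\mathbb E_u\min_\alpha\lambda(P_{u,\alpha})\ge\langle\lambda\rangle-\eta/2 .$$

For a uniformly random type, the least value of $\lambda(P)$ over its routes is the average of $m$ independent copies of $\min_\alpha\lambda(P_{u,\alpha})\in[0,1]$. By Chebyshev's inequality, it is at most $\langle\lambda\rangle-\eta$ with probability at most $4/(m\eta^2)\le\eta$. This proves (N). ■

### 4.2 From routes to a network

A route system and a rational $W>0$ define the following *route game*. Each link has a local demand $\delta_e\in[\theta,1]$. Each type has demand $W/|T|$, which it divides among its routes and a bypass with travel time 1. If route $P$ carries $F_P$, the load of link $e$ is

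$$x_e=\delta_e+|E|\sum_PF_P\,P(e). \tag{6}$$

The travel time of $P$ is $x^p(P)=\sum_eP(e)x_e^p$.

In an equilibrium each type uses only its quickest options. An equilibrium exists, since these are the optimality conditions for minimizing $\langle x^{p+1}\rangle/(p+1)$ plus the total bypass flow. Its cost is

$$C=\langle\delta x^p\rangle+\frac W{|T|}\sum_{\tau\in T}\min\Big\{1,\ \min_{P\text{ of }\tau}x^p(P)\Big\}. \tag{7}$$

If we simply drew the routes in a graph, a driver could change from one route to another at a shared link. We prevent this by making many copies of each link and moving between copies along directions in strictly convex position. This device goes back to Behrend (1946), and was used in graph constructions by Alon (2002) and Hesse (2003). We also give all copies of a link a single local commodity, so that the uncertain demand cannot treat them differently.

**Lemma 4** *From a route game one can construct in polynomial time an acyclic network, a demand box satisfying Assumption 1, and a number $Q>0$ with the following properties. Every travel time is $0$, $1$ or $x^p/h$. The demands in the box correspond bijectively to the vectors $\delta\in[\theta,1]^E$, with the peak corresponding to $\delta\equiv1$. If the route game has an equilibrium of cost $C$ for $\delta$, then the network has equilibrium cost $QC$ for the corresponding demand.*

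Proof: Write each route as a sequence of $h$ links. Call each of its $h$ cyclic shifts an *itinerary*, counting the shifts separately even if they coincide. Number all itineraries $n=1,\dots,N$. Let $M=hN^2+1$, let $G=(\mathbb Z/M\mathbb Z)^2$, and let $g_n=(n,n^2)\in G$. The network has four parts.

- *Roads.* For each $(e,i,\gamma)\in E\times\{1,\dots,h\}\times G$ there is an arc with its own two end nodes and travel time $x^p/h$. We call it the copy of $e$ in layer $i$ at position $\gamma$.
- *Local commodities.* For each $e\in E$ there is a commodity with demand $h|G|\delta_e$, where $\delta_e\in[\theta,1]$. It has a new source joined to the tails of all copies of $e$, and a new sink joined from their heads. These arcs have travel time 0.
- *Through commodities.* For each $(\tau,\gamma)\in T\times G$ there is a commodity with known demand $|E|W/|T|$. It has a new source and a new sink, joined by a bypass with travel time 1.
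- *Connectors.* For each itinerary $n=(e_1,\dots,e_h)$ of type $\tau$ and each $\gamma\in G$, we add $h+1$ arcs of travel time 0, marked $n$. They form a path from the source of $(\tau,\gamma)$ to its sink through the roads $(e_i,i,\gamma+ig_n)$, $i=1,\dots,h$. We call this path *intended*.

Sources have no entering arcs, sinks have no leaving arcs, and connectors between roads advance one layer. The network is therefore acyclic, and its size is polynomial.

We claim that every path of commodity $(\tau,\gamma)$ other than its bypass is intended. Such a path uses one road in each layer. Let $n_i$ be the mark of the connector by which it enters layer $i$, and let $n$ be the mark of its last arc. The position of its last road is both $\gamma+\sum_ig_{n_i}$ and $\gamma+hg_n$. By the choice of $M$, the resulting congruences are equalities of integers:

$$\sum_in_i=hn,\qquad\sum_in_i^2=hn^2 .$$

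Hence $\sum_i(n_i-n)^2=0$. All marks equal $n$, which proves the claim.

Now take an equilibrium of the route game. Send $\delta_e$ units of local commodity $e$ directly through each copy of $e$. For each route $P$, each of its $h$ itineraries and each $\gamma$, send $|E|F_P/h$ along the intended path. Send the remaining through traffic on the bypasses.

Exactly $hP(e)$ itineraries of $P$ have link $e$ in place $i$. Each of them passes through a given copy of $e$ in layer $i$ for exactly one $\gamma$. Thus every copy of $e$ carries the load $x_e$ in (6).

The intended paths of $P$ therefore have travel time $x^p(P)$. By the claim, all through traffic is on shortest paths. Every path of local commodity $e$ contains a copy of $e$, so local traffic is on shortest paths too. We have an equilibrium of the network, and adding the costs of its commodities gives $|G||E|\,C$. Take $Q=|G||E|$. ■

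### 4.3 Completing the reduction

Proof of Theorem 2: Choose rationals $\theta<s<1<t$ with $R(s,t)\ge\rho-\varepsilon>1$. With $a,b$ as in Example 1, set

$$\sigma=\frac a{a+b},\qquad W=\sigma(s-\theta)+(1-\sigma)(t-1),\qquad f=\frac{\sigma(s-\theta)}W .$$

Lemma 1(b) gives $\sigma<f<1$. Both $\sigma(s-\theta)(1-s^p)$ and $(1-\sigma)(t-1)(t^p-1)$ equal $1/(a+b)$. This and (1) give

$$fs^p+(1-f)t^p=1,\qquad R(s,t)=\frac{\sigma s^{p+1}+(1-\sigma)t^{p+1}}{1+W}. \tag{8}$$

Define the constants

$$H_0=(1+\varepsilon/2)^{1/p},\qquad H_1=1+\frac{2W}{\varepsilon},\qquad \eta=\min\left\{\frac{\varepsilon}{2H_1^p},\ \frac{\varepsilon(H_0-1)}{2W}\right\}.$$

Take a route system from Lemma 3 with parameters $\sigma,f,\eta$, and apply Lemma 4 to its route game. We may argue entirely in the route game.

*The peak.* For $\delta\equiv1$, put every type on its bypass. All routes then have travel time 1, so this is an equilibrium. Hence $\psi(0)=Q(1+W)$.

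*Case (Y).* Set $\delta_e=\theta$ on $S$ and $\delta_e=1$ elsewhere, and put each type $\tau$ on $P_\tau$. By (6), the loads are $\theta+Wf/\sigma=s$ on $S$ and $1+W(1-f)/(1-\sigma)=t$ elsewhere.

A route $P$ has travel time $P(S)s^p+(1-P(S))t^p$. By (8) and $P(S)\le f$, this is at least 1, with equality for $P_\tau$. So we have an equilibrium. No bypass is used, and the cost is $\langle x^{p+1}\rangle=R(s,t)(1+W)$. Therefore $\phi(0)\ge(\rho-\varepsilon)\psi(0)$.

*Case (N).* Take any $\delta\in[\theta,1]^E$ and an equilibrium for it. By (7), $C\le\langle x^p\rangle+W$. It suffices to prove $\langle x^p\rangle\le1+\varepsilon$.

Let $F=\sum_PF_P\le W$. A route that carries flow is no slower than the bypass, so

$$\langle(x-\delta)x^p\rangle=\sum_PF_P\,x^p(P)\le F .$$

We have $x_e-\delta_e\ge0$ on every link, and $x_e-\delta_e\ge H-1$ on links with $x_e>H$. Thus for every $H>1$,

$$\langle x^p\rangle\le\langle\min\{x,H\}^p\rangle+\frac F{H-1}. \tag{9}$$

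If $\langle\min\{x,H_1\}^p\rangle\le1+\varepsilon/2$, then (9) with $H=H_1$ gives the required bound.

Otherwise let $\lambda=\min\{x,H_1\}^p/H_1^p$, which takes values in $[0,1]$ and satisfies $\langle\lambda\rangle>H_1^{-p}+\eta$. Every route that carries flow has

$$\lambda(P)\le x^p(P)/H_1^p\le H_1^{-p}<\langle\lambda\rangle-\eta .$$

By (N), at most $\eta|T|$ types use any route, so $F\le\eta W$. Now (9) with $H=H_0$ gives

$$\langle x^p\rangle\le H_0^p+\frac{\eta W}{H_0-1}\le1+\varepsilon .$$

Hence $\phi(0)\le(1+\varepsilon)\psi(0)$.

Finally, $z_R=\phi(0)$ when $I=0$ and all $d_e>0$. An approximation within a constant $r<\rho$ would separate the two cases once $\varepsilon$ is small enough that $(\rho-\varepsilon)/(1+\varepsilon)>r$. ■

## 5 Conclusions

The reduction of interval demand uncertainty to one peak scenario is exact under central routing. Under user equilibrium with polynomial travel times, it loses precisely the factor $\rho_p(\theta)$ in the worst case, both in evaluating an investment and in choosing one. The loss is about 5.2% at most for affine travel times, and it grows without bound with the degree. When the travel time functions are known, no polynomial method estimates the worst case cost with a better constant unless P = NP.

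Two limits of these results should be noted. First, Corollary 1 removes the demand uncertainty but does not make the remaining design problem tractable, since that problem still has equilibrium constraints and any uncertainty in $c$. Second, Theorem 2 concerns the worst case value, and its instances have a growing number of uncertain commodities on non-planar networks. We leave open whether a better estimate can be computed on planar road networks.
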